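# The Round Complexity of Distributed Multitask Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines holds a $p$-dimensional regression task, and the tasks share a support of size $s$. A machine working alone needs order $s\log p$ samples, while pooling all data reduces this to $s(1+(\log p)/m)$. We determine how much of this gain is available with $R$ rounds of messages of $O(p)$ numbers. For well-conditioned Gaussian designs with unknown covariances, and $(m\log p)^{C}\le s\le p^{1/5}$, the sample complexity per task is
$$\Theta\Big(s\Big(1+\frac{\log p}{\min\{m,R+1\}}\Big)\Big).$$
The lower bound holds for arbitrary protocols with unlimited computation.

## 1 Introduction

When regression tasks depend on the same few variables, they can share the cost of finding those variables. With $m$ tasks, the factor $\log p$ in the sample complexity of sparse regression becomes $1+(\log p)/m$ [Lounici et al., 2011].

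Wang, Kolar and Srebro [2015] introduced the distributed version of this problem, with one task per machine. Their method, DSML, uses one round of communication. It matches the group lasso once the local sample size $n$ exceeds $s^2\log p\cdot\min\{m,\log p\}$. At that sample size, however, every machine can already learn an accurate predictor alone. They asked whether a communication-efficient method can attain the centralized *sample complexity*, without their conditions on the design. This question concerns $n\ll s\log p$, where local restricted eigenvalue conditions fail and a machine cannot learn without help.

We answer it for Gaussian designs with well-conditioned population covariances, for every number of rounds. The answer is the centralized formula with $m$ replaced by $\min\{m,R+1\}$: up to constants, one round is worth one task. In particular:

- No one-round protocol improves on the local sample complexity by more than a constant factor.
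- The centralized sample complexity is attainable with messages of $O(p)$ numbers, and attaining it takes $\Theta(\min\{m,\log p\})$ rounds.
- With too few rounds, *every* machine has prediction error exponential in $s\log p/n$, as it would without communication. At $n\asymp s$ this error is polynomial in $p$.

Table 1 compares the approaches.

| Approach | Rounds | Numbers per message | Samples per task |
|---|---|---|---|
| Local | $0$ | none | $\Theta(s\log p)$ |
| DSML guarantee | $1$ | $O(p)$ | $O(s^{3/2}\log p)$ |
| Centralized | $1$ | $O(np)$ | $\Theta\big(s(1+\frac{\log p}{m})\big)$ |
| Optimal protocol (this paper) | $R$ | $O(p)$ | $\Theta\big(s(1+\frac{\log p}{\min\{m,R+1\}})\big)$ |

*Table 1: Samples needed to bring the prediction error below a fixed fraction of the noise variance on most tasks. The last row assumes condition (3) below.*

## 2 Distributed Learning and Rounds of Communication

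Most work on distributed sparse regression assumes that all machines sample from one distribution. Averaging debiased lasso estimates then works in one round if $n\gtrsim ms^2\log p$ [Lee et al., 2017]. Iterative methods need $O(\log m)$ rounds if $n\gtrsim s^2\log p$ [Wang et al., 2017; Jordan et al., 2019]. Like DSML, these methods refine an estimate that is already consistent locally. Acharya et al. [2019] obtain communication sublinear in $p$ under norm constraints, again for one common predictor.

Lower bounds have mainly been of two kinds. The first counts bits [Shamir, 2014; Braverman et al., 2016]. For sparse regression these bounds are at most linear in $p$ per machine, so they do not constrain a protocol that sends a full vector. Superlinear bounds are known for other problems, including dense linear prediction [Dagan et al., 2019] and single-pass sparse testing [Pensia et al., 2026].

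The second kind counts rounds, and is closest to our result. Arjevani and Shamir [2015] prove round lower bounds for distributed convex optimization, assuming that iterates stay in a span generated by local gradient and Hessian operations. Without that assumption their bound covers one round, and they leave multiple rounds open. We borrow the tridiagonal structure of their hard instance, which goes back to Nesterov [2004]. Our bound makes no structural assumption and holds for a growing number of rounds. Each machine's data are i.i.d. Gaussian samples.

## 3 Preliminaries

Worker $t\in[m]$ observes
$$y_t=X_t\beta_t^*+\epsilon_t,\qquad \epsilon_t\sim N(0,\sigma^2I_n).\tag{1}$$
The $n$ rows of $X_t$ are independent $N(0,\Sigma_t)$ vectors, independent of $\epsilon_t$, and different workers have independent data. The covariances are unknown, may differ between tasks, and satisfy $\frac12I\preceq\Sigma_t\preceq2I$. All $\beta_t^*$ are supported in one unknown set $S$ with $|S|\le s$. We write
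$$\rho=\frac{s\log p}{n}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

In each round of an *$(R,b)$-protocol*, the workers simultaneously send $b$ bits each to a master, which sends back replies of any length. Shared randomness is allowed. After $R$ rounds, worker $t$ computes $\hat\beta_t$ from its own data and the replies. We measure errors by
$$\mathcal E_t=\frac{(\hat\beta_t-\beta_t^*)^T\Sigma_t(\hat\beta_t-\beta_t^*)}{\sigma^2},\qquad \bar{\mathcal E}=\frac1m\sum_{t=1}^m\min\{1,\mathcal E_t\}.\tag{2}$$
The truncation is needed even in the centralized setting. If only one task has a nonzero signal, the others cannot help it, and its minimax error is exponential in $\rho$ for large $\rho$ [Verzelen, 2012].

A protocol *succeeds* if $\bar{\mathcal E}\le1/10$ with probability at least $2/3$ on every instance. Let $n^*(R,b)$ be the least $n$ for which some $(R,b)$-protocol succeeds.

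## 4 Methodology

Our protocol maintains a public working set of $N=1025s$ variables and exchanges variables in and out of it. Such exchanges with an enlarged support are standard in sparse optimization [Shalev-Shwartz et al., 2010; Jain et al., 2014]. Here some workers may have nearly singular designs on the working set. We limit their influence by using the average *logarithm* of the residual as the objective.

Each worker splits its sample in half. On the first half it computes the $s$-sparse least squares estimate $\beta_t^0$, with support $S_t^0$. From now on $(X_t,y_t)$ denotes the second half. In this section and Appendix A, $n$ denotes the size of a half, which affects only constants.

For $T\subseteq[p]$, define
$$Q_t(T)=\min_{{\rm support}(d)\subseteq T\cup S_t^0}\frac1n\|y_t-X_t(\beta_t^0+d)\|^2.$$
Let $d_t(T)$ be the minimizer, and let $h_t=n^{-1}X_t^T\big(y_t-X_t(\beta_t^0+d_t(T))\big)$. The worker's message at $T$ is the vector
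$$a_{tj}=\begin{cases}4d_{tj}(T)^2/Q_t(T)&j\in T\setminus S_t^0,\\ 0&j\in T\cap S_t^0,\\ h_{tj}^2/(4Q_t(T))&j\notin T.\end{cases}$$
For a candidate set $T'$, the master computes the cost of the removed variables and the gain from the added ones:
$$H_t=\sum_{j\in T\setminus T'}a_{tj},\qquad G_t=\min\Big\{1,\sum_{j\in T'\setminus T}a_{tj}\Big\}.$$
It scores $T'$ by $\Psi(T')=m^{-1}\sum_t\psi(H_t-G_t)$, where $\psi(x)=x$ on $[-1,0]$ and $\psi(x)=\log(1+x)$ for $x\ge0$.

> **Algorithm 1: Distributed support exchange.**
>
> Start from any fixed $T_0$ of size $N$. For $i=1,\dots,R$:
>
> **Workers:** Send the vectors $a_t$ computed at $T_{i-1}$.
>
> **Master:** Find $T_i$ minimizing $\Psi$ over sets of size $N$, record $D_i=-\Psi(T_i)$, and broadcast $T_i$.
>
> With its last reply, the master also sends an index $i^*$ minimizing $D_i$. Worker $t$ outputs $\beta_t^0+d_t(T_{i^*-1})$. If $R=0$, it outputs $\beta_t^0$.

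Entries of $a_t$ are capped at $p^C$ and rounded to multiples of $1/(np)$, so a message has $O(p\log(np))$ bits.

## 5 Theoretical Analysis

All proofs are in the appendix. Our first result bounds the error of Algorithm 1.

**Theorem 1.** *Suppose $n\ge Cs$, $p\ge Cs$ and $m\le p$. For every $R\ge0$, with probability at least $0.9$, Algorithm 1 satisfies*
$$\bar{\mathcal E}\le C\,\frac sn\Big(1+\frac{\log p}{\min\{m,R+1\}}\Big).$$

For $R\ge\min\{m,\log p\}$ this is the rate of the centralized group lasso. It holds down to $n\asymp s$, where the restricted eigenvalue condition used to derive that rate fails.

The lower bound requires
$$s\le p^{1/5},\qquad Cp\log p\le b\le\frac{c\,p\sqrt s}{m^4\log^7p}.\tag{3}$$
This permits messages of $O(p)$ numbers once $s\ge(m\log p)^C$, and much longer messages for larger $s$. Some lower bound on $s$ is unavoidable, since for very small $s$ a whole data set fits in one message.

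**Theorem 2.** *Suppose (3) holds, $n\ge s$ and $\rho\ge C(R+1)$. For every $(R,b)$-protocol there are instances of each of the following kinds. In each case, the stated error bound holds for all workers simultaneously with probability at least $0.9$.*

*(a) An instance of model (1) with $\mathcal E_t\ge e^{c\rho}$.*

*(b) An instance of model (1) with $\beta_t^{*T}\Sigma_t\beta_t^*\le16^{2R+3}\sigma^2$ and $\mathcal E_t\ge1$.*

*(c) An instance with $\beta_t^{*T}\Sigma_t\beta_t^*=\sigma^2$ and $\mathcal E_t\ge1/12$, if the eigenvalues of $\Sigma_t$ may range over $[c/(R+1)^2,3]$.*

The local estimate has expected error at most $C\rho e^{C\rho}$ (Lemma 4). Part (a) therefore says that fewer than $c\rho$ rounds can improve only the constant in the exponent. Part (b) shows that the one-round obstruction already occurs at bounded signal-to-noise ratio. Part (c) shows that large signals can be replaced by a condition number of order $R^2$.

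Together the two theorems give our main result.

**Corollary 3.** *Under (3), for every $R\ge0$,*
$$n^*(R,b)\asymp s\Big(1+\frac{\log p}{\min\{m,R+1\}}\Big).$$
*Furthermore, restrict the model to $\beta_t^{*T}\Sigma_t\beta_t^*\le{\rm SNR}\cdot\sigma^2$. If $n\ge Cs(1+(\log p)/m)$ and $\min\{\rho,\log{\rm SNR}\}\ge C$, then the least number of rounds of a successful protocol is of order*
$$\min\Big\{\frac{s\log p}{n},\ \log{\rm SNR}\Big\}.$$

The hard instance divides the support into $K\asymp\rho$ layers. Only the first layer is correlated with the response, and each layer is correlated only with its neighbors. A layer has enough entropy that no worker can locate it alone. We show that one round advances the protocol by at most two layers. Each task attaches its own random signs to the support, which cancels the first-order information that a message carries about deeper layers. The remaining information is small enough that errors add across rounds instead of multiplying.

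## 6 Discussion

We have characterized the sample complexity of distributed shared-support regression as a function of the number of rounds. The centralized sample complexity is compatible with short messages, but the achievable gain over local learning is only proportional to the number of rounds.

The results are information-theoretic. Algorithm 1 uses exhaustive search both in its initialization and at the master, and we do not know whether a polynomial-time protocol has the same guarantee. We have shown that Theorem 1 is tight at constant accuracy, and make no such claim for vanishing error. It also remains open whether Theorem 2 extends from messages of about $p\sqrt s$ bits to about $ps$ bits, the size of a local data set.

# Appendix

The standard results labeled Facts 1–3 are stated in Appendix D.

## A Proof of Theorem 1

We begin with the local estimate.

**Lemma 4.** *The error $\mathcal E_t^0$ of $\beta_t^0$ satisfies $\mathbb E\,\mathcal E_t^0\le C\rho e^{C\rho}$.*

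*Proof.* Let $X,\epsilon$ refer to the first half, and let $P_U$ project onto the columns in $U$. Optimality of $\beta_t^0$ gives
$$\|X(\beta_t^0-\beta_t^*)\|^2\le4\max_{|U|=2s}\|P_U\epsilon\|^2.$$
Given $X$, the right side has mean at most $C\sigma^2s\log p$. Let $\lambda$ be the least eigenvalue among the $2s\times2s$ principal submatrices of $X^TX/n$. Fact 1 and a union bound give $\Pr(\lambda\le x)\le(Ce^{8\rho}x)^{n/4}$. Hence $\mathbb E\lambda^{-1}\le Ce^{8\rho}$, and the claim follows. ∎

Since $\log(1+C\rho e^{C\rho})\le C'\rho$ and $\min\{1,x\}\le2\log(1+x)$, Jensen's and Markov's inequalities prove the theorem for $R=0$. Assume now $R\ge1$.

Consider $U\supseteq S$ with $|U|\le2N+s$. For worker $t$, let $\lambda^-,\lambda^+$ be the extreme eigenvalues of $X_t^TX_t/n$ restricted to $U\cup S_t^0$. Let $P$ project onto those columns, and put $\nu=\|P\epsilon_t\|^2/\|\epsilon_t-P\epsilon_t\|^2$. Call the worker *regular at $U$* if
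$$\tfrac14\le\lambda^-\le\lambda^+\le4,\qquad\tfrac12n\sigma^2\le\|\epsilon_t-P\epsilon_t\|^2\le2n\sigma^2.$$
Set $Y_t(U)=\nu$ if it is regular. Otherwise set $Y_t(U)=\log J$, where
$$J=e(1+\lambda^+)(1+1/\lambda^-)(1+\nu).$$
Write $\varepsilon_0=s/n+\rho/m$.

**Lemma 5.** *With probability at least $1-1/p$, for all such $U$ we have $m^{-1}\sum_tY_t(U)\le C\varepsilon_0$ and $\max_tY_t(U)\le C\log p$.*

*Proof.* Condition on the first halves and fix $U$. The variables $Y_t(U)$ are independent.

On the regular event, $\nu\le2\|P\epsilon_t\|^2/(n\sigma^2)$, and $\|P\epsilon_t\|^2/\sigma^2$ is chi-squared with $O(s)$ degrees of freedom. By Fact 1 and chi-squared tail bounds, irregularity has probability at most $Ce^{-cn}$, and $\mathbb EJ^{cn}\le e^{Cn}$. By Hölder's inequality, for a sufficiently small $c'$, the irregular event contributes at most $C$ to $\mathbb Ee^{c'nY_t(U)}$. Therefore
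$$\mathbb Ee^{c'nY_t(U)}\le e^{Cs}.$$
Both claims follow from Chernoff's bound and a union bound over the $p^{O(s)}$ sets and the $m\le p$ workers. ∎

Work on this event, and ignore rounding for now. Define
$$F(T)=\frac1m\sum_t\log\frac{nQ_t(T)}{\|\epsilon_t\|^2},$$
and let $\bar{\mathcal E}(T)$ be the error (2) of the estimates $\beta_t^0+d_t(T)$. We prove
$$F(T_i)\le F(T_{i-1})-D_i+C\varepsilon_0,\tag{4}$$
$$D_i\ge c\,\bar{\mathcal E}(T_{i-1})-C\varepsilon_0.\tag{5}$$
Write $T=T_{i-1}$ and drop the worker index. Note that $h$ vanishes on $T\cup S^0$.

*Proof of (4).* Let $T'=T_i$ and $U=T\cup T'\cup S$.

For a regular worker, obtain $z$ from $d$ by zeroing the coordinates in $T\setminus(T'\cup S^0)$ and adding $h/4$ on $T'\setminus T$. Then
$$Q(T')\le Q(T)-2\langle h,z-d\rangle+4\|z-d\|^2\le Q(T)(1+H-G).$$

For an irregular worker, zero the same coordinates and add nothing. This gives $Q(T')\le Q(T)(1+\lambda^+)(1+H)$. Also,
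$$\log(1+H)\le\log(2+H-G)\le1+\psi(H-G).$$

In both cases $\log(Q(T')/Q(T))\le\psi(H-G)+Y(U)$. Averaging over workers proves (4).

*Proof of (5).* Let $U=T\cup S$. Form a random $T'$ by adding $S\setminus T$ and deleting equally many uniformly chosen elements of $T\setminus S$. Each element is deleted with probability at most $1/1024$.

Put $\eta=1-Q(U)/Q(T)$, $d^\circ=d(U)$ and $\Delta=\beta^0+d-\beta^*$. We have
$$\|X(d^\circ-d)\|^2=n\eta Q(T),\qquad X(\beta^0+d^\circ-\beta^*)=P\epsilon,\qquad\|P\epsilon\|^2=n\nu Q(U).$$
On $U\cup S^0$, the vector $h$ equals $X^TX(d^\circ-d)/n$. It follows that
$$\|h_{S\setminus T}\|^2\ge\lambda^-\eta Q(T),\qquad\|\Delta\|^2\le\frac{2(\eta+\nu)}{\lambda^-}Q(T).\tag{6}$$
On $T\setminus(S\cup S^0)$ we have $d=\Delta$.

For a regular worker, (6) gives $G\ge\eta/16$ and $\mathbb E_{T'}H\le(\eta+\nu)/32$. Since $\psi(x)\le x$,
$$\mathbb E_{T'}\psi(H-G)\le(\nu-\eta)/32.$$
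If $\eta\le1/2$, then $Q(T)\le4\sigma^2$, and (6) gives $\mathcal E\le64(\eta+\nu)$. Thus $\min\{1,\mathcal E\}\le64(\eta+\nu)$ for every value of $\eta$.

For an irregular worker, (6) gives $\psi(H-G)\le\log(1+8(1+\nu)/\lambda^-)\le CY(U)$, and $Y(U)\ge1$.

In both cases,
$$\mathbb E_{T'}\psi(H-G)\le-c\min\{1,\mathcal E\}+CY(U).$$
Averaging over workers and using the minimality of $T_i$ proves (5).

*Completing the proof.* Since $Q(T)\ge Q(T\cup S)$, Lemma 5 gives $F(T_R)\ge-C\varepsilon_0$. For the initial value, put $x=X(\beta^*-\beta^0)$. Then
$$nQ(T_0)\le\|\epsilon+x\|^2\le\|\epsilon\|^2+2\|x\|^2+\langle\epsilon,x/\|x\|\rangle^2.$$
Here $x$ is independent of $\epsilon$. By Jensen's inequality and Lemma 4, the positive part of $F(T_0)$ has mean at most $\log(1+C\rho e^{C\rho}+1/n)\le C'\rho$. So $F(T_0)\le C\rho$ with probability at least $0.95$.

Summing (4) gives $\min_iD_i\le C(\rho/R+\varepsilon_0)$. By (5),
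$$\bar{\mathcal E}(T_{i^*-1})\le C(\rho/R+\varepsilon_0),$$
which is the stated bound.

It remains to account for rounding. With probability at least $1-C/p$, all workers satisfy $\mathcal E_t^0\le p^C$ and $\|\epsilon_t\|^2\ge n\sigma^2/p^2$. The first bound uses Lemma 4 and $\rho\le\log p$. Together with (6), the second claim of Lemma 5, and $h_j^2\le Q(T)\|X_j\|^2/n$, this bounds every $a_{tj}$ by $p^C$. The cap is therefore inactive. Since $\psi$ is 1-Lipschitz, rounding changes $\Psi$ by at most $1/n\le\varepsilon_0$, so (4) and (5) remain valid. ∎

## B Proof of Theorem 2

### B.1 The instances

Fix an integer $K$ with $2R+2\le K\le c\rho$, and numbers $g_1,\dots,g_K\in(0,16]$. Let $k$ be the largest power of two not exceeding $s/K$, and let $q=\lfloor p/s\rfloor$. Then
$$K\le\log p,\qquad k\le s\le q^{1/4},\qquad n/k\le c_0\log q,\tag{7}$$
where $c_0$ can be made as small as we wish by decreasing $c$.

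Arrange $Kkq$ variables into $K$ *layers*, each consisting of $k$ *slots* of $q$ variables. The remaining variables are independent standard Gaussians, which a worker could generate itself.

Independently for each layer $l$, choose one variable per slot uniformly at random, giving $S_l\in[q]^k$. Let $u_l$ be the unit vector with entries $\pm k^{-1/2}$ on these variables, with independent uniform signs. The support $S=(S_1,\dots,S_K)$ is common to all workers, but each worker has its own signs.

We now describe one worker's data $D=(y,X^1,\dots,X^K)$. Let $\zeta_0,\dots,\zeta_K\in\mathbb R^n$ and $G^1,\dots,G^K\in\mathbb R^{n\times kq}$ be independent and standard Gaussian. Put $\theta_l=\sqrt{g_l/(1+g_l)}$ and $\bar\theta_l=\sqrt{1-\theta_l^2}$. Define
$$w_l=\theta_l\zeta_{l-1}+\bar\theta_l\zeta_l,\qquad X^l=G^l(I-u_lu_l^T)+w_lu_l^T,\qquad y=\sigma\sqrt{\Gamma_K}\,\zeta_0,$$
where $\Gamma_j=1+g_1+g_1g_2+\dots+g_1\cdots g_j$.

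Given the $u_l$, the rows are i.i.d. Gaussian. Their covariance $\Sigma$ is the identity on the orthogonal complement of the $u_l$. On the span of the $u_l$ it is tridiagonal, with diagonal entries $1$ and off-diagonal entries $\bar\theta_l\theta_{l+1}$. In particular, $\Sigma\preceq3I$.

Within one row, the orthogonal complement of $w_1,\dots,w_j$ in the span of $\zeta_0,\dots,\zeta_j$ is spanned by $\sum_{l=0}^j(-1)^l\sqrt{g_1\cdots g_l}\,\zeta_l$. Therefore
$${\rm Var}(y\mid w_1,\dots,w_j)=\sigma^2\Gamma_K/\Gamma_j.\tag{8}$$
Taking $j=K$ shows that (1) holds, with $\beta^*$ in the span of the $u_l$ and $\beta^{*T}\Sigma\beta^*=\sigma^2(\Gamma_K-1)$.

Let $P_j$ denote this experiment with $w_{j+1},\dots,w_K$ replaced by independent standard Gaussian vectors. Thus $P_K$ is the true experiment. Under $P_j$, the layers after $j$ are pure noise, independent of everything else.

### B.2 A single worker

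The first lemma is a second-moment bound for sparse mixtures, of the kind used by Verzelen [2012] and Cai and Guo [2017]. Distances between laws are in total variation. The *past* of layer $l$ is the collection $(\zeta_{<l},X^{<l},u_{<l})$. For $l=K$, take $\theta_{K+1}=0$ and let $w_{K+1}$ be an independent standard Gaussian vector.

**Lemma 6.** *Under $P_K$, the joint law of the past of layer $l$, the matrix $X^l$ and the vector $w_{l+1}$ is within $q^{-1/4}$ of the law in which $X^l$ and $w_{l+1}$ are standard Gaussian, independent of each other and of the past.*

*Proof.* The vector $w_{l+1}$ is standard Gaussian and independent of the past. Given both, $w_l\sim N(\alpha z,(1-\alpha^2)I)$. Here $z$ is a standard Gaussian linear combination of $\zeta_{l-1}$ and $w_{l+1}$, and
$$1-\alpha^2=\bar\theta_l^2\bar\theta_{l+1}^2\ge e^{-6}.$$
In the notation of Fact 2, the likelihood ratio between the two laws is $\mathbb E_u\mathcal M_\alpha(z,X^lu)$. By Mehler's formula, its second moment is $\mathbb E(1-\alpha^2\langle u,u'\rangle)^{-n}$, where $u'$ is an independent copy of $u$.

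The number $J$ of slots in which $u$ and $u'$ choose the same variable is ${\rm Bin}(k,1/q)$, and $\langle u,u'\rangle\le J/k$. Since $1-\alpha^2x\ge(1-\alpha^2)^x$ on $[0,1]$, the second moment is at most
$$\mathbb Ee^{6nJ/k}\le(1+e^{6n/k}/q)^k\le1+2q^{-1/2}$$
by (7). Total variation is at most half the square root of the chi-squared divergence. ∎

We say that side information $\omega$ has *depth $j$* if it is a function of $S_1,\dots,S_j$ and of randomness independent of the worker's experiment.

**Lemma 7.** *Let $j\le K-2$, and let $\hat\beta$ be a function of $D$ and side information of depth $j$. Under $P_K$, with probability at least $1-6K^2q^{-1/4}$,*
$$\mathcal E\ge\tfrac14\big(\Gamma_K/\Gamma_{j+1}-1\big).$$

*Proof.* Fix $l\ge j+2$. Apply Lemma 6 to layers $K,K-1,\dots,l+1$ in turn, replacing each by noise. Then apply it to layer $l-1$, which makes $w_l$ independent noise as well. Thus, up to distance $Kq^{-1/4}$, the vector $u_l$ is independent of $(D,\omega)$.

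Under independence, $\mathbb E_{u_l}\langle\hat\beta,u_l\rangle^2=\|\hat\beta^l\|^2/(kq)$, where $\hat\beta^l$ is the restriction of $\hat\beta$ to layer $l$. By Markov's inequality and a union bound, with the stated probability,
$$\langle\hat\beta,u_l\rangle^2\le\|\hat\beta^l\|^2/5\qquad\text{for all }l\ge j+2.$$

Let $\beta'$ be $\hat\beta$ with its components along these $u_l$ removed. Let $\hat\beta_\perp$ be the component of $\hat\beta$ orthogonal to $u_1,\dots,u_K$. On the event above, $\|\hat\beta-\beta'\|^2\le\|\hat\beta_\perp\|^2/4$. Writing $\|x\|_\Sigma^2=x^T\Sigma x$, we get
$$\|\hat\beta-\beta'\|_\Sigma\le\|\hat\beta_\perp\|\le\|\hat\beta-\beta^*\|_\Sigma.$$
The prediction of $\beta'$ is a combination of $w_1,\dots,w_{j+1}$ plus independent noise. So (8) gives $\|\beta'-\beta^*\|_\Sigma^2\ge\sigma^2(\Gamma_K/\Gamma_{j+1}-1)$. The triangle inequality finishes the proof. ∎

The next lemma is the main step. It says that a short message barely depends on whether a deep layer is present, even for an observer who knows the entire support. Our use of hypercontractivity follows Gavinsky et al. [2007] and Klartag and Regev [2011].

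**Lemma 8.** *Let $2\le l<K$, and let $\omega$ have depth $l-2$. Let $M=M(D,\omega)$ take at most $\exp(\kappa_0kq)$ values. Suppose*
$$\kappa_0\ge1,\qquad\delta\le1/\log q,\qquad k\ge C\kappa_0^2\delta^{-4}\log q.$$
*Then the laws of $(S,\omega,M)$ under $P_{l+1}$ and $P_l$ are within $C\delta$.*

*Proof.* The assumptions and (7) give $\delta^2\ge k^{-1/2}\ge q^{-1/8}$.

*Step 1: the message says little about $\zeta_l$.* Let $W$ consist of $\omega$, the past of layer $l-1$, and all matrices $X^j$ with $j\ne l$. Then $M$ is a function of $(W,X^l)$. For a standard Gaussian matrix $B$ and fixed $W$, define
$$\pi(\mu\mid W)=\Pr(M(W,B)=\mu),\qquad\pi(\mu\mid W,u,w)=\Pr(M(W,B)=\mu\mid Bu=w).$$
Put
$$\iota=\log\frac{\pi(M\mid W,u_l,X^lu_l)}{\pi(M\mid W)}.$$

Suppose first that $W,u_l,X^l$ are independent, with $X^l$ standard Gaussian. Starting from $u_l$, shift all slot indices by a common element of $\mathbb Z_q$, and multiply the signs by a row of a $k\times k$ Hadamard matrix. This produces $kq$ orthonormal vectors, each distributed as $u_l$. Their images under $X^l$ are independent, so the mutual informations of these images with $M$ sum to at most the entropy of $M$. Hence
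$$\mathbb E\iota=I(M;X^lu_l\mid W,u_l)\le\kappa_0.$$
Since $\mathbb Ee^{-\iota}\le1$, the negative part of $\iota$ has mean at most $1$. It follows that $\Pr(\iota>2\kappa_0/\delta)\le\delta$.

Lemma 6, applied to layers $l+1$ and $l-1$, transfers this bound to both $P_l$ and $P_{l+1}$ with an added error of at most $2q^{-1/4}$. Let $\tilde M=M$ if $\iota\le2\kappa_0/\delta$, and let $\tilde M$ be a new symbol otherwise. It suffices to prove the lemma for $\tilde M$.

Let $V=(W,u_{l-1},u_l)$. It determines $\zeta_{l-1}$, so $(V,\zeta_l)$ determines $w_l$. Given $(V,\zeta_l,u_{l+1})$, the only remaining randomness in $\tilde M$ is $G^l$. Its conditional law therefore depends only on $(V,\zeta_l)$, and is the same under $P_l$ and $P_{l+1}$. Each original value $\mu$ has conditional probability at most $e^{2\kappa_0/\delta}\pi(\mu\mid W)$. Thus
$$\sum_\mu\sup_\zeta\Pr(\tilde M=\mu\mid V,\zeta_l=\zeta)\le e^\kappa,\qquad\kappa:=3\kappa_0/\delta.\tag{9}$$

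*Step 2: reduction to one slot.* We will show that under $P_{l+1}$,
$$I(S_{l+1};\tilde M\mid V)\le C\delta^2.\tag{10}$$
This suffices. Indeed, $S_{l+1}$ is independent of $V$, so by Pinsker's inequality it is independent of $(V,\tilde M)$ up to distance $C\delta$. Under $P_l$ it is exactly independent of $(V,\tilde M)$. The two laws of $(V,\tilde M)$ are within $q^{-1/4}$ by Lemma 6. Finally, $V$ determines $\omega$ and $S_{\le l}$, while $S_{>l+1}$ is independent of all these variables in both experiments.

Condition on all of $V$ except $X^{l+1}$. Under $P_{l+1}$, the matrix $X^{l+1}$ is then standard Gaussian and independent of $u_{l+1}$, and
$$\zeta_l=\theta_{l+1}X^{l+1}u_{l+1}+\bar\theta_{l+1}\xi$$
for an independent standard Gaussian $\xi$.

The slots of $u_{l+1}$ are independent. By the chain rule, the left side of (10) is therefore at most the sum, over slots, of the information that $\tilde M$ has about that slot's index given $V$ and the indices and signs of all other slots.

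Fix a slot, and fix the columns, indices and signs of the others. Let $x=(x_1,\dots,x_q)$ be its columns, $j$ its index and $v$ its sign. Then $\zeta_l$ is a fixed affine function of
$$Z=\tau vx_j+\sqrt{1-\tau^2}\,\xi,\qquad\tau^2=\frac{g_{l+1}}{g_{l+1}+k}\le\frac{16}k.$$
The message is generated from $(x,Z)$ by a kernel satisfying (9). It remains to prove
$$I(j;\tilde M\mid x)\le C\delta^2/k.\tag{11}$$

*Step 3: a change of measure.* From here on, expectations refer to the reference law in which $Z$ has the standard Gaussian law $\gamma$, independently of $(x,j)$, and $\tilde M$ is generated by the same kernel. Let $f$ be the density of $Z$ given $(x,\tilde M)$ with respect to $\gamma$. Put $\ell=(\mathcal M_\tau+\mathcal M_{-\tau})/2$. The actual law of $(x,j,\tilde M)$ has likelihood ratio
$$r_j=\int f(z)\,\ell(z,x_j)\,d\gamma(z).$$

Let $\bar r=q^{-1}\sum_jr_j$, so that $r_j\le q\bar r$. For $0\le a\le q$ we have $a\log a-a+1\le C(\log q)(\sqrt a-1)^2$. The left side of (11) thus equals
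$$\mathbb E\,r_j\log\frac{r_j}{\bar r}\le C(\log q)\,\mathbb E(\sqrt{r_j}-\sqrt{\bar r})^2\le4C(\log q)\,\mathbb E(\sqrt{r_j}-1)^2.\tag{12}$$
The last step uses convexity of $a\mapsto(\sqrt a-1)^2$.

Set $\Lambda=q^{1/50}$ and $\ell'=\min\{\ell,\Lambda\}$. By Fact 2 and (7), $\mathbb E\ell^{102}\le e^{Cn/k}\le q$. Consequently
$$\mathbb E(\ell-\ell')\le1/q,\qquad\mathbb E(\ell-\ell')^2\le1/q.\tag{13}$$
Define $r_j'$ using $\ell'$ in place of $\ell$. Then
$$\mathbb E(\sqrt{r_j}-1)^2\le2\,\mathbb E(r_j-r_j')+2\,\mathbb E(r_j'-1)^2\le2/q+2\,\mathbb E(r_j'-1)^2.\tag{14}$$

*Step 4: decoupling the column.* Let $Z,Z'$ be independent draws from $f\,d\gamma$ given $(x,\tilde M)$, and put $\phi=\ell'-1$. Then
$$\mathbb E(r_j'-1)^2=\mathbb E\,\phi(Z,x_j)\phi(Z',x_j).$$
Under the reference law, $Z$ and $Z'$ are each independent of $x$. Data processing and (9) give
$$I(x;Z,Z')\le I(x,Z;Z')\le I(\tilde M;Z'\mid x)\le\kappa.$$
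The columns are independent, so $\sum_iI(x_i;Z,Z')\le\kappa$. Since $|\phi|\le\Lambda$, Pinsker's inequality lets us replace $x_j$ by an independent standard Gaussian vector at cost $2\Lambda^2\sqrt{\kappa/q}$. That is,
$$\mathbb E(r_j'-1)^2\le2\Lambda^2\sqrt{\kappa/q}+\mathbb E\Big\|\int f(z)\phi(z,\cdot)\,d\gamma(z)\Big\|_{L^2(\gamma)}^2.\tag{15}$$

*Step 5: hypercontractivity.* Put $h=\kappa+2\log q$. Then $h\le5\kappa_0/\delta\le\sqrt k$, so $\tau^2h\le1$.

By (9), the event $\sup f>e^h$ has probability at most $e^{\kappa-h}=q^{-2}$. It contributes at most $\Lambda^2q^{-2}$ to (15).

Off this event, let $f_d$ be the degree-$d$ Hermite component of $f$. The random sign removes all odd degrees from $\ell$. Facts 2 and 3 give
$$\Big\|\int f(z)\ell(z,\cdot)\,d\gamma(z)-1\Big\|_2^2=\sum_{d=2,4,\dots}\tau^{2d}\|f_d\|_2^2\le(\tau^2h)^2\|f\|_{1+1/h}^2\le e^2(\tau^2h)^2.$$
By Jensen's inequality and (13), the last term of (15) is therefore at most $C(h^2/k^2+1/q)$.

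Combining (12), (14) and (15), $k$ times the left side of (11) is at most
$$C\log q\,\Big(\frac{h^2}{k}+k\Lambda^2\sqrt{\kappa/q}\Big).$$
The first term is $O(\delta^2)$ by the assumption on $k$. Since $k\le q^{1/4}$ and $\kappa\le\sqrt k$, the second is at most
$$Cq^{1/25-3/16}\log q\le Cq^{-1/8}\le C\delta^2.$$
This proves (11). ∎

### B.3 Many workers and many rounds

We now follow the protocol one round at a time, as in lower bounds for pointer chasing [Nisan and Wigderson, 1993].

**Proposition 9.** *Under (3), for every $(R,b)$-protocol, with probability at least $0.9$ over the instance, the data and the protocol's randomness,*
$$\mathcal E_t\ge\tfrac14\big(\Gamma_K/\Gamma_{2R+1}-1\big)\qquad\text{for all }t.$$

*Proof.* Condition on the protocol's randomness. We may assume that the master broadcasts every message it receives. Let $\Pi_i$ be the transcript of the first $i$ rounds. Let $F_t(\Pi_i)$ be the set of data sets on which worker $t$ would send its messages in $\Pi_i$ when shown the preceding rounds. The event of producing a given transcript is the product of these sets.

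Write $P_j^S$ for the law of one data set under $P_j$ given $S$, with the signs averaged out. It depends only on $S_{\le j}$. Given $S$, the workers' data sets are independent with law $P_K^S$. Call round $i$ *good* if
$$P_K^S(F_t(\Pi_i))\le(1+1/m)\,P_{2i}^S(F_t(\Pi_i))\qquad\text{for all }t.\tag{16}$$
Round $0$ is good.

Let $\mathbb H_{t,i}$ be the experiment in which worker $t$ has data from $P_K$ and all other workers have data from $P_{2i}$, with the same $S$. Suppose an event $E$ is determined by $S$, by worker $t$'s signs and data, and by $\Pi_i$. The other workers enter its probability only through the factors in (16). Since $(1+1/m)^{m-1}\le e$,
$$\Pr(E\text{ and round }i\text{ is good})\le e\,\mathbb H_{t,i}(E).\tag{17}$$

Take $\kappa_0=4(b/p)\log^2p$ and $\delta=c_1/(m\log p)^2$, with $c_1$ small. Since $k\ge s/(2\log p)$ and $q\ge p/(2s)$, we have $Rb\le\kappa_0kq$. The upper bound on $b$ in (3) gives $k\ge C\kappa_0^2\delta^{-4}\log q$.

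Under $\mathbb H_{t,i-1}$, the other workers' data form side information $\omega$ of depth $2i-2$. Worker $t$'s first $i$ messages form a function $M(D_t,\omega)$ with at most $2^{Rb}$ values. For fixed $\omega$, the fiber of this function containing $D_t$ is exactly $F_t(\Pi_i)$.

Apply Lemma 8 for $l=2i,\dots,K-1$. The laws of $(S,\omega,M)$ with $D_t$ drawn from $P_K$ and from $P_{2i}$ are then within $CK\delta$. Their likelihood ratio is
$$P_K^S(F_t(\Pi_i))\big/P_{2i}^S(F_t(\Pi_i)).$$
Under the first law, this ratio exceeds $1+1/m$ with probability at most $C(m+1)K\delta$.

That event is determined by $(S,D_t,\Pi_{i-1})$, so (17) applies with $i-1$ in place of $i$. Summing over workers and over the first round that is not good,
$$\Pr(\text{some round is not good})\le CRm^2K\delta\le0.05.$$

Finally, under $\mathbb H_{t,R}$ the estimate $\hat\beta_t$ is a function of $D_t$ and side information of depth $2R$. By Lemma 7 and (17), the probability that round $R$ is good and some worker violates the claimed bound is at most $6emK^2q^{-1/4}$. This is at most $0.05$, because $q^{1/4}\ge s$ and (3) forces $s\ge Cm\log^2p$. ∎

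By averaging, some fixed choice of support and signs satisfies the same probability bound. We obtain the three parts of Theorem 2 by choosing $K$ and the $g_l$.

*(a)* Take $g_l=16$ and $K=\lfloor c\rho\rfloor\ge4(R+1)$. The off-diagonal entries of the tridiagonal block are $4/17$, so the eigenvalues of $\Sigma_t$ lie in $[9/17,25/17]$. Also $\Gamma_K/\Gamma_{2R+1}\ge16^{K-2R-1}$, which gives $\mathcal E_t\ge4^K\ge e^{c'\rho}$.

*(b)* Take $g_l=16$ and $K=2R+2$. Then $\Gamma_K\le16^{2R+3}$ and $\mathcal E_t\ge15/4$.

*(c)* Take $K=4R+2$, $g_1=1/K$ and $g_l=1$ for $l\ge2$. Then $\Gamma_j=1+j/K$, so the signal variance is $\sigma^2$ and $\mathcal E_t\ge1/12$. The bidiagonal matrix of coefficients of $\zeta_1,\dots,\zeta_K$ in $w_1,\dots,w_K$ has an inverse with entries at most $\sqrt2$ in absolute value. Hence $\Sigma_t\succeq I/(2K^2)$. ∎

## C Proof of Corollary 3

Theorem 1 gives the upper bound on $n^*$, with messages of $O(p\log p)$ bits. The lower bound follows from three observations.

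First, $n^*\ge s$. Take $\Sigma_t=I$, a known support, and independent Gaussian priors of variance $v$ on the $s$ coefficients of each task. If $n<s$, each task has a direction in which the posterior equals the prior. As $v\to\infty$, we have $\bar{\mathcal E}=1$ with probability tending to one.

Second, Theorem 2(b) rules out $s\le n\le cs\log p/(R+1)$.

Third, suppose $mn\le cs\log p$. Use the instance of Appendix B.1 with $K=2$ and $g_1=g_2=16$, and give all workers the same signs. The pooled data form one data set of size $mn$ satisfying (7), which is all that Lemmas 6 and 7 require. Lemma 7 with $j=0$ and a union bound over workers give $\bar{\mathcal E}=1$ with probability at least $0.9$, even with unlimited communication.

Thus $n^*\ge c\max\{s,\ s\log p/(R+1),\ s\log p/m\}$, as claimed.

For the statement about rounds, Theorem 2(b) shows that $c\min\{\rho,\log{\rm SNR}\}$ rounds do not suffice. Theorem 1 shows that $C\rho$ rounds do. If $\log{\rm SNR}<\rho$, run Algorithm 1 with $\beta_t^0=0$ instead. Then $\mathcal E_t^0\le{\rm SNR}\le p$, and the argument of Appendix A gives $F(T_0)\le C\log{\rm SNR}$ with probability at least $0.95$. The resulting error is at most $C(\varepsilon_0+(\log{\rm SNR})/R)$, so $C\log{\rm SNR}$ rounds suffice. ∎

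## D Collection of known results

**Fact 1** [Vershynin, 2012; Chen and Dongarra, 2005]. *Let $G$ be an $n\times d$ standard Gaussian matrix with $d\le n/2$, and let $x>0$. With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt d+x$ of $\sqrt n$. Moreover,*
$$\Pr\big(\lambda_{\min}(G^TG/n)\le x\big)\le(Cx)^{n/4}.$$

**Fact 2** (Mehler's formula). *Let $\gamma=N(0,I_n)$ and $|\tau|<1$. Let $\mathcal M_\tau(z,x)$ be the density, with respect to $\gamma\otimes\gamma$, of a pair of standard Gaussian vectors with cross-covariance $\tau I$. In the orthonormal Hermite basis $(H_\alpha)$,*
$$\mathcal M_\tau(z,x)=\sum_{\alpha\in\mathbb N^n}\tau^{|\alpha|}H_\alpha(z)H_\alpha(x).$$
*For $a\ge1$ with $(a-1)|\tau|<1$, a Gaussian integral gives*
$$\mathbb E_{\gamma\otimes\gamma}\mathcal M_\tau^a=(1-\tau^2)^{-(a-1)n/2}\big(1-(a-1)^2\tau^2\big)^{-n/2}.$$

**Fact 3** (hypercontractivity [Nelson, 1973]). *If $f\in L^2(\gamma)$ has Hermite components $f_d$, then for $0\le\vartheta\le1$,*
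$$\sum_{d\ge0}\vartheta^d\|f_d\|_2^2\le\|f\|_{1+\vartheta}^2.$$
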